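# Counting, Sampling and Ranking Budget-Constrained Adjustment Sets in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal graph with $n$ vertices can have about $(n/k)^k$ minimal adjustment sets with $k$ covariates. Existing enumeration algorithms may spend time exponential in $k$ on each set they return. We show that this exponential cost need only be paid once. In deterministic time $2^{O(k)}n^{O(1)}$, all minimal adjustment sets with at most $k$ covariates can be compiled into a circuit of size $2^{O(k)}n$. From the circuit we count the sets exactly, sample them uniformly, and list them with polynomial delay by cost and then by proximity to the outcome. Any covariates may be required or excluded. The dependence on $k$ is optimal under the Exponential Time Hypothesis. The proof rests on a combinatorial theorem: deleting $k$ vertices from a graph can partition $q$ given vertices into components in only $2^{O(k+q)}$ ways.

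## 1 INTRODUCTION

Covariate adjustment is the most common way to estimate a causal effect from observational data. A causal graph usually admits many valid adjustment sets. They differ in how much they cost to measure and in the variance of the resulting estimator. Among minimal sets, those closer to the outcome give smaller asymptotic variance [Smucler et al., 2022].

Kenig [2025a] studies this trade-off under a budget $k$. She lists the Pareto frontier of size and proximity using important separators, and argues that the frontier offers too little choice when costs are imprecise. For example, if treatment and outcome are confounded along $k$ disjoint paths, there can be about $(n/k)^k$ minimal adjustment sets, only one of which is on the frontier.

The algorithm she identifies as ideal would list only minimal sets, by cost and then by proximity, with polynomial delay. The standard route to it is blocked, because deciding whether a given covariate belongs to some minimal set is NP-complete. She instead lists the minimal sets within budget, by proximity alone, with delay $O(k^24^k(n+m))$ on a graph with $m$ edges.

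For a family this large, listing is only one of the relevant tasks. An analyst may also ask how many options there are, how many use a given covariate, or what a typical option looks like. We give a single representation that answers all of these questions.

**Contributions.** Our main result supplies the ideal enumeration within a budget of $k$ covariates, after one preprocessing step. An *operation* below is a standard RAM step or an arithmetic operation on integers of polynomial length.

**Theorem 1.** Let $G$ be a causal DAG with $n$ vertices, possibly with hidden variables, and let $X,Y$ be disjoint sets of treatments and outcomes. In deterministic time $2^{O(k)}n^{O(1)}$, one can build a circuit of size $2^{O(k)}n$ that represents exactly the minimal valid adjustment sets with at most $k$ covariates.

Given the circuit, arbitrary integer costs, and arbitrary sets of required and excluded covariates, $2^{O(k)}n$ further operations suffice to count the sets that meet the requirements. After that, one can:

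1. list these sets by non-decreasing cost, with ties broken by proximity to $Y$, with a delay of $O(n^2)$ operations;
2. return the $i$-th set in a fixed order, and hence a uniformly random set, in $O(n^2)$ operations.

For $k=O(\log n)$ all of these bounds are polynomial, although there may be $n^{\Theta(\log n)}$ sets. The theorem also holds when $k$ bounds a sum of positive integer weights.

Counting extends to non-minimal sets. Call an adjustment set *ancestral* if it consists of ancestors of $X\cup Y$.

**Theorem 2.** The number of ancestral valid adjustment sets with at most $k$ covariates can be computed in deterministic time $2^{O(k)}n^{O(1)}$.

Neither the exponential factor in Theorem 1 nor the ancestral restriction in Theorem 2 can be removed.

**Theorem 3.** The following hold even for a single treatment and a single outcome.

(a) Unless the Exponential Time Hypothesis (ETH) fails, the minimal valid adjustment sets with at most $k$ covariates cannot be counted in time $2^{o(k)}n^{O(1)}$.

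(b) Counting all valid adjustment sets with at most $k$ covariates is #W[1]-hard.

We prove Theorems 1 and 2 for separators in arbitrary undirected graphs. Thus both the minimal $s,t$-separators of size $k$ and all $s,t$-separators of size $k$ can be counted in single-exponential time. The main tool is the following bound.

**Theorem 4.** Let $F$ be a graph with $n$ vertices and $m$ edges, and let $Q$ be a set of $q$ vertices. As $S$ ranges over the sets of at most $k$ vertices, the components of $F-S$ induce at most $2^{12k+4q}$ different partitions of $Q\setminus S$. A list of at most this many partitions, containing all of them, can be computed in time $2^{O(k+q)}(n+m)$.

**Previous work on small separators.** Korhonen [2020] lists the first $R$ minimal separators of size at most $k$ in time $R\cdot\min(4^k,R)\cdot n^{O(1)}$. Treewidth reduction [Marx et al., 2013] preserves all these separators in a graph of bounded treewidth. It therefore permits counting and compilation, but with a doubly exponential dependence on $k$. Bergé et al. [2023] count cuts in time $2^{O(k\log k)}n^{O(1)}$ in the special case where $k$ is the minimum cut size.

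Other work finds one constrained separator. Flow augmentation finds a cheapest cut with at most $k$ edges in time $2^{O(k\log k)}n^{O(1)}$ [Kim et al., 2020]. Kenig [2025b, 2026] optimizes over minimal vertex separators, under connectivity constraints or covering costs, in time $2^{O(k^2\log k)}n^{O(1)}$.

The closest work in method is that of Anand et al. [2026], who solve the edge-cut problem Minimum Bisection in single-exponential time by counting over unbreakable tree decompositions. We know of no earlier single-exponential algorithm for counting either family of vertex separators.

**Challenges and techniques.** To certify that a separator is minimal, a dynamic program must track connectivity. On an interface of $k$ vertices this suggests $2^{\Theta(k\log k)}$ states. Keeping only representative partial solutions, as in the rank-based method of Bodlaender et al. [2015], would discard sets that we must count.

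Theorem 4 shows that only $2^{O(k)}$ states occur. The difficulty is that one deleted vertex may border many components, so exploring the components separately could pay for that vertex many times. We arrange the exploration so that each deleted vertex is paid for a constant number of times on average.

We then construct a tree decomposition with interfaces of size at most $2k+1$. Its bags may be large. For each bag, however, there are $2^{O(k)}$ sets of size $O(k)$ such that every small minimal separator is cut off from the bag by one of them. Theorem 4, applied to these sets, controls the dynamic program.

**Organization.** Sections 2 and 3 give background. Section 4 proves Theorem 4, Section 5 constructs the decomposition, and Section 6 proves Theorem 1. Theorems 2 and 3 are proved in Sections A and B of the Appendix.

## 2 BACKGROUND: SEPARATORS

For an undirected graph $F$ and $U\subseteq V(F)$, let $N_F(U)$ be the set of vertices outside $U$ with a neighbor in $U$, and let $N_F[U]=U\cup N_F(U)$. The function $U\mapsto|N_F(U)|$ is submodular. We write $C_v(F)$ for the component containing $v$.

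An *$s,t$-separator* of a graph $H$ is a set $S\subseteq V(H)\setminus\{s,t\}$ that meets every $s,t$-path. It is *minimal* if no proper subset is an $s,t$-separator. Equivalently, every vertex of $S$ has neighbors in both $C_s(H-S)$ and $C_t(H-S)$. Let $\mathcal S_k$ be the family of minimal $s,t$-separators of $H$ with at most $k$ vertices. We assume $1\le k\le n$ and $n\geq 3$.

We use two standard results [Cygan et al., 2015, Chapter 8]. For disjoint $P,M\subseteq V(F)$, call $U$ a *$(P,M)$-set* if $P\subseteq U\subseteq V(F)\setminus M$.

**Lemma 1 (farthest minimum cut).** Among the $(P,M)$-sets that minimize $|N_F(U)|$, one contains all the others. We denote it by $\mathrm{far}(F,P,M)$. In time $O((\ell+1)(n+m))$, one can compute it or determine that the minimum exceeds $\ell$.

**Lemma 2 (important separators)** [Marx, 2006; Chen et al., 2009]. In time $2^{O(k)}(n+m)$, one can list at most $4^k$ $(P,M)$-sets, each with at most $k$ neighbors, with the following property. If $A$ is a $(P,M)$-set with at most $k$ neighbors, and every component of $F[A]$ meets $P$, then $A$ is contained in a listed set.

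These forms follow from the usual ones by merging $P$ into a source and adding a sink adjacent to $M$.

The *pattern* $\mathrm{pat}_F(Q,S)$ is the partition of $Q\setminus S$ induced by the components of $F-S$. It also determines $Q\cap S$. Vertices of $S$ outside $F$ are ignored.

## 3 BACKGROUND: ADJUSTMENT SETS

A set $Z$ of observable variables, disjoint from $X\cup Y$, is a *valid adjustment set* if

$$P(\mathbf y\mid do(\mathbf x))=\sum_{\mathbf z}P(\mathbf y\mid \mathbf x,\mathbf z)P(\mathbf z)$$

for every positive distribution that factorizes according to $G$. It is *minimal* if no proper subset is valid.

**Theorem 5** [van der Zander et al., 2019; Smucler et al., 2022; see Kenig, 2025a, Section 3.1]. In polynomial time, one can compute an undirected graph $H$ with terminals $s,t$ and at most $n$ vertices such that:

1. the ancestral valid adjustment sets are exactly the $s,t$-separators of $H$;
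2. the minimal valid adjustment sets are exactly the minimal $s,t$-separators of $H$.

To obtain $H$, restrict the proper back-door graph to the ancestors of $X\cup Y$ and moralize it. Eliminate each hidden or forbidden covariate by making its neighborhood a clique and deleting it. Finally, merge $Y$ into $s$ and $X$ into $t$.

A minimal set $S_1$ is *closer to the outcome* than a minimal set $S_2$ if $C_s(H-S_1)\subsetneq C_s(H-S_2)$. For a single treatment and outcome, the nonparametric estimator that adjusts for $S_1$ then has asymptotic variance no larger than the one that adjusts for $S_2$ [Smucler et al., 2022; Kenig, 2025a, Section 4]. From now on we work in $H$.

## 4 CONNECTIVITY PATTERNS OF SMALL VERTEX CUTS

We treat $S$ as unknown and learn its pattern by asking few yes/no questions. Let $F^+$ be $F$ with a new pendant vertex $a'$ attached to each $a\in Q$, and let $Q'$ be the set of pendant vertices. The procedure appears in Figure 1. All its choices follow a fixed vertex order.

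```
Algorithm LearnPattern(F, Q)

ask "a ∈ S?" for every a ∈ Q
Δ ← Q ∩ S;   L ← Q \ S;   W ← ∅
while L ≠ ∅ do                          {one round}
    pick a ∈ L                          {C denotes C_a(F − S)}
    F' ← F⁺ − Δ;   P ← {a};   M ← Q' ∪ N_F'[W]
    U ← far(F', P, M)
    while N_F'(U) ⊈ M do
        pick z ∈ N_F'(U) \ M and ask "z ∈ C?"
        if yes, add z to P; otherwise add z to M
        U ← far(F', P, M)
    Z ← N_F'(U)
    ask "b ∈ C?" for every b' ∈ Z ∩ Q'
    ask "z ∈ S?" for every z ∈ Z \ Q'
    output the block Q ∩ C
    L ← L \ C;   Δ ← Δ ∪ (Z ∩ S);   W ← W ∪ P
```

*Figure 1: Learning $\mathrm{pat}_F(Q,S)$. The set $\Delta$ holds known vertices of $S$, and $W$ holds known vertices of components already explored.*

Throughout a round, $P\subseteq C$ and $M\cap C=\emptyset$. The latter holds initially because $W$ lies in other components of $F-S$. When the inner loop ends, $Z\subseteq M$, so the connected set $C$ lies in $U$. Hence $b'\in Z$ for every $b\in Q\cap C$, and the round learns the block $Q\cap C$ correctly.

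**Lemma 3.** A round that ends with the set $Z$ asks at most $3|Z|$ questions.

*Proof.* All neighborhoods are in $F'$. A negative answer in the inner loop leaves $U$ unchanged. Suppose a positive answer changes $U$ to $U'$. The set $U\cap U'$ was feasible before the answer, so $|N(U\cap U')|\ge|N(U)|$. Submodularity gives $|N(U\cup U')|\le|N(U')|$. Since $U\cup U'$ is feasible after the answer, Lemma 1 gives $U\subseteq U'$. Moreover, $U'$ was feasible before and is not contained in $U$, so $|N(U')|>|N(U)|$.

There are therefore at most $|Z|$ positive answers. A vertex that receives a negative answer stays in $N(U)$, because it belongs to $M$ and $U$ only grows. So there are at most $|Z|$ negative answers. Exactly $|Z|$ questions follow the inner loop. ∎

**Lemma 4.** If $|S|\le k$, then the sum of $|Z|$ over all rounds is at most $4k+q$.

*Proof.* Consider the end of a round, just before $\Delta$ and $W$ are updated. The graph $F'[U\cup Z]$ contains $|Z|$ paths from $P$ to $Z$ that are disjoint outside $P$. Otherwise, by Menger's theorem, a set $Z^*$ disjoint from $P$ with $|Z^*|<|Z|$ would meet all such paths. The vertices reachable from $P$ while avoiding $Z^*$ would form a $(P,M)$-set inside $U$ with neighborhood contained in $Z^*$, contradicting the choice of $U$.

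Choose the paths so that only the first vertex of each is in $P$. Follow each path to its first vertex $z\notin C$. These $|Z|$ vertices are distinct. Each is either in $S\setminus\Delta$ or the pendant vertex of a member of $Q\cap C$. There are two cases.

- If $z\in Z$, we say that $z$ is *settled* in this round.
- If $z\in U$, then $z\in S$, and we call the initial segment of the path up to $z$ a *stub ending at $z$*.

Let the round have $e$ settled vertices and $h$ stubs, so that $e+h=|Z|$. No vertex is settled twice: a settled vertex of $S$ enters $\Delta$, and a pendant vertex is adjacent to at most one component of $F-S$. Thus the values $e$ sum to at most $k+q$.

To bound the number of stubs, note that their interiors are pairwise disjoint. Within a round this holds by the choice of paths. Stubs from different rounds have their interiors in different components of $F-S$.

Consider a stub from an earlier round that ends in the current set $U$. It is a path in $F'$, and it starts in $W$. Its first vertex is outside $U\cup Z$, because $U\cap N_{F'}[W]=\emptyset$. So the stub has an interior vertex in $Z$. That vertex lies in an earlier component of $F-S$, and hence is not settled. It follows that

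$$\text{at most }|Z|-e=h\text{ earlier stubs end in }U. \tag{1}$$

In particular, at most $h$ pairs consist of a new stub and an earlier stub with the same end.

Let $m_z$ be the total number of stubs ending at $z\in S$. Each round creates at most one of them. Summing over all rounds gives

$$\sum_{z\in S}\binom{m_z}{2}\le\sum_{z\in S}m_z .$$

For every integer $d\ge0$ we have $\binom d2\ge 2d-3$, because $(d-2)(d-3)\ge0$. Hence $\sum_z m_z\le3k$, and the total is at most $(k+q)+3k$. ∎

### 4.1 PROOF OF THEOREM 4

By Lemmas 3 and 4, the procedure asks at most $q+3(4k+q)=12k+4q$ questions, and the answers determine the pattern.

To compute the list, run the procedure on every binary string of that length, using the string as the sequence of answers. Discard a run if it needs more answers, reaches an undefined step, meets a minimum cut larger than $4k+q$, or outputs something other than a partition of a subset of $Q$. A run whose answers come from an actual set $S$ is never discarded. By Lemma 1, each run takes time $(k+q)^{O(1)}(n+m)$. ∎

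## 5 A DECOMPOSITION FOR ALL SMALL SEPARATORS

A *region* is a pair $(D,T)$ of disjoint vertex sets of $H$ such that

$$D\neq\emptyset,\qquad s,t\notin D,\qquad N_H(D)\subseteq T,\qquad |T|\le2k+1 .$$

Fix a region, and let $F=H[D\cup T]$. Apply Lemma 2 in $F$ to $(P,T\setminus P)$ for every $P\subseteq T$ with $|P|\le k$. Let $\mathcal U$ be the family of all listed sets. Then $|\mathcal U|=2^{O(k)}$, and every $U\in\mathcal U$ satisfies $|N_F(U)|\le k$ and $|U\cap T|\le k$. Lemma 2 immediately gives the following.

**Proposition 1.** Let $|S|\le k$, and let $A$ be a union of components of $F-S$, each of which meets $T$. If $|A\cap T|\le k$, then $A\subseteq U$ for some $U\in\mathcal U$.

We next choose a bag that has few vertices in each member of $\mathcal U$. The exchange argument comes from the theory of lean and unbreakable tree decompositions [Thomas, 1990; Cygan et al., 2021; Anand et al., 2025]. Here it needs to be applied only to the explicit family $\mathcal U$.

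**Lemma 5.** In time $2^{O(k)}n(n+m)$, one can find a *bag* $B$, with $T\subsetneq B\subseteq D\cup T$, such that:

1. $|(B\setminus T)\cap N_F[U]|\le k+1$ for every $U\in\mathcal U$;
2. every component of $F-B$ has at most $2k+1$ neighbors in $H$.

*Proof.* We maintain a set $B_0$, initially $V(F)$, with the following invariant: every component of $F-B_0$ has at most $k$ neighbors in $F$ and at most $k$ vertices in $T$.

Suppose $|B_0\cap N_F[U]|>k$ for some $U\in\mathcal U$. In $F[N_F[U]]$, take a minimum set $Z$ meeting all paths from $B_0\cap N_F[U]$ to $N_F(U)$. The set $Z$ may contain ends of these paths, so $|Z|\le|N_F(U)|\le k$. Replace $B_0$ by the strictly smaller set

$$B_1=(B_0\setminus N_F[U])\cup Z .$$

We verify the invariant. Let $U^*$ be the set reachable from $(B_0\cap N_F[U])\setminus Z$ in $F[N_F[U]]-Z$. Then

$$U^*\subseteq U,\qquad N_F(U^*)\subseteq Z,\qquad U^*\cap B_1=\emptyset,\qquad B_0\subseteq B_1\cup U^*.$$

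Let $C$ be a component of $F-B_1$. If $C$ meets $U^*$, then $C\subseteq U^*$ and $N_F(C)\subseteq Z$, so both bounds hold.

Otherwise $C$ avoids $B_0$ and lies in a component $C_0$ of $F-B_0$. It suffices to show that $|N_F(C)|\le|N_F(C_0)|$. By Menger's theorem, there are disjoint paths from $B_0\cap N_F[U]$ to all the vertices of $Z$, each lying in $U^*$ except for its last vertex. Every $z\in N_F(C)\setminus N_F(C_0)$ lies in $C_0\cap Z$. Walk back from $z$ along its path until reaching $B_0$. The vertex reached lies in $N_F(C_0)\cap U^*$, and hence in $N_F(C_0)\setminus N_F(C)$. This map is injective, which proves the inequality.

After at most $n$ replacements, $|B_0\cap N_F[U]|\le k$ for all $U\in\mathcal U$. Set $B=B_0\cup T\cup\{v\}$ for any $v\in D$. Item 1 follows. A component of $F-B$ lies in $D$ and in a component $C$ of $F-B_0$. Its neighbors in $H$ therefore lie in $N_F(C)\cup(C\cap T)\cup\{v\}$, which gives item 2. ∎

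Let $D_1,\dots,D_r$ be the components of $F-B$, and let $T_i=N_H(D_i)\subseteq B$. The pairs $(D_i,T_i)$ are regions, which we call the *children* of $(D,T)$.

Starting from the root region $(V(H)\setminus\{s,t\},\{s,t\})$, this defines a tree. The nonempty sets $B\setminus T$ partition $V(H)\setminus\{s,t\}$. So the tree has at most $n$ regions, and it is built in time $2^{O(k)}n^2(n+m)$.

For $U\in\mathcal U$, define the *guard*

$$K_U=T\cup N_F(U)\cup(B\cap U).$$

By Lemma 5, $|K_U|\le4k+2$.

**Lemma 6.** For every region and every $S\in\mathcal S_k$, there is a $U\in\mathcal U$ such that no component of $F-K_U$ meets both $S$ and $B$.

*Proof.* Since $|T|\le2k+1$, one of $C_s(H-S)$ and $C_t(H-S)$ has at most $k$ vertices in $T$. Call it $C$, and let $A=C\cap V(F)$. The set $A$ is a union of components of $F-S$. Each of them meets $T$, since a component inside $D$ would be a component of $H-S$ containing neither $s$ nor $t$. By Proposition 1, $A\subseteq U$ for some $U\in\mathcal U$.

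By minimality, every vertex of $S\cap D$ has a neighbor in $C$, and this neighbor lies in $A$. Hence $S\cap V(F)\subseteq U\cup K_U$. A component of $F-K_U$ that meets $S$ therefore meets $U$. Since $N_F(U)\subseteq K_U$, that component lies in $U\setminus K_U$, which is disjoint from $B$. ∎

## 6 COMPILING THE MINIMAL $s,t$-SEPARATORS

We encode $S\in\mathcal S_k$ by a labeling $\lambda_S$. It assigns $\mathsf{cut}$ to $S$, $\mathsf s$ to $C_s(H-S)$, $\mathsf t$ to $C_t(H-S)$, and $\mathsf o$ to all other vertices.

A *circuit* is a DAG of gates. Each gate represents a set of labelings of a vertex set called its *scope*.

- An *input* gate represents one explicitly given labeling.
- A *product* gate has two children with disjoint scopes, and represents all combinations of their labelings.
- A *union* gate has any number of children with the same scope. They represent pairwise disjoint sets, and the gate represents their union.

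The size of a circuit counts its gates, its wires and the lengths of its input labelings. These are multivalued d-DNNF circuits [Darwiche and Marquis, 2002].

**Theorem 6.** In time $2^{O(k)}n^2(n+m)$, one can build a circuit of size $2^{O(k)}n$ that represents exactly the labelings $\lambda_S$, for $S\in\mathcal S_k$, on $V(H)\setminus\{s,t\}$.

### 6.1 SIGNATURES

For a region $(D,T)$ with bag $B$ and children $(D_i,T_i)$, let $W_i=B\cup D_1\cup\dots\cup D_i$. The *pieces* of the region are the pairs

$$(W_0,B),\ \dots,\ (W_r,B),\ (D\cup T,\,T).$$

There are at most $3n$ pieces in all. Every piece $(W,I)$ satisfies $N_H(W\setminus I)\subseteq I$ and $s,t\notin W\setminus I$.

Let $\lambda$ be a labeling of $W$, and let $S_\lambda=\lambda^{-1}(\mathsf{cut})$. We call $\lambda$ *proper* for $(W,I)$ if:

- (P1) $|S_\lambda|\le k$;
- (P2) $\lambda$ is constant on each component of $H[W]-S_\lambda$;
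- (P3) each such component that is disjoint from $I$ is labeled $\mathsf o$;
- (P4) each vertex of $S_\lambda\setminus I$ has a neighbor labeled $\mathsf s$ and a neighbor labeled $\mathsf t$.

For $S\in\mathcal S_k$, the restriction of $\lambda_S$ to any piece is proper. Conversely, a proper labeling of $(V(H),\{s,t\})$ that maps $s$ to $\mathsf s$ and $t$ to $\mathsf t$ equals $\lambda_S$ for some $S\in\mathcal S_k$.

The *signature* of $\lambda$ consists of:

- the labels on $I$;
- the pattern $\mathrm{pat}_{H[W]}(I,S_\lambda)$;
- two *flags* for each $v\in S_\lambda\cap I$, recording whether $v$ has a neighbor in $W$ labeled $\mathsf s$, and whether it has one labeled $\mathsf t$;
- the number $|S_\lambda|$.

**Lemma 7.** For each piece $(W,I)$, one can compute in time $2^{O(k)}(n+m)$ a set $\Sigma(W,I)$ of $2^{O(k)}$ candidate signatures that contains the signature of $\lambda_S|_W$ for every $S\in\mathcal S_k$.

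*Proof.* Consider the piece $(W_i,B)$. Enumerate:

- a guard $K=K_U$ and a labeling of $K$;
- a pattern of $K\cap W_i$ in $H[W_i]$, from the list of Theorem 4;
- flags for the cut vertices of $K\cap B$, and a number in $\{0,\dots,k\}$.

There are $2^{O(k)}$ combinations. Fix $S\in\mathcal S_k$. Take the guard given by Lemma 6 and the true values of the other choices. We show that these determine the signature. Since $S\cap B\subseteq K$, only the labels and blocks of vertices $v\in B\setminus K$ remain to be found.

Let $C$ be the component of $v$ in $F-K$. It avoids $S$ and lies in $D$, so $N_H(C)\subseteq K$. If $C$ has a neighbor outside $S$, then $v$ has the label of that neighbor. Otherwise $v$ is labeled $\mathsf o$.

Let $C'\subseteq C$ be the component of $v$ in $H[W_i]-K$. If $C'$ has a neighbor $z\in(K\cap W_i)\setminus S$, then $v$ and $z$ lie in the same component of $H[W_i]-S$. Otherwise $C'$ is itself a component of $H[W_i]-S$. Thus the pattern of $K\cap W_i$ determines the pattern of $B$.

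Apply these rules to every combination, discarding inconsistent combinations and duplicates. For the piece $(D\cup T,T)$, restrict the members of $\Sigma(W_r,B)$ to $T$. ∎

### 6.2 PROOF OF THEOREM 6

For every piece $(W,I)$ and every $\sigma\in\Sigma(W,I)$, we build a gate $g(W,I,\sigma)$ with scope $W\setminus I$. We view its members as labelings of $W$ by adding the labels that $\sigma$ gives to $I$. The construction proceeds bottom-up and maintains two invariants:

- (a) every member of $g(W,I,\sigma)$ is proper and has signature $\sigma$;
- (b) for every $S\in\mathcal S_k$, the labeling $\lambda_S|_W$ belongs to the gate of its signature.

*Start.* For $(W_0,B)=(B,B)$, check whether the labeling recorded in $\sigma$ is proper and has signature $\sigma$. If so, use an input gate with the empty labeling. Otherwise use a union gate with no children.

*Adding a child.* The sets $W_{i-1}$ and $D_i\cup T_i$ intersect in $T_i$, and every edge of $H[W_i]$ lies inside one of them. A connected subset of $W_i\setminus B$ lies in a single $D_j$. Hence a labeling is proper for $(W_i,B)$ exactly when it satisfies (P1) and its restrictions are proper for $(W_{i-1},B)$ and $(D_i\cup T_i,T_i)$.

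The signatures $\sigma',\sigma''$ of the two restrictions determine the new signature. We merge overlapping blocks, take the disjunction of corresponding flags, and add the counts, subtracting the number of cut vertices in $T_i$. Define

$$g(W_i,B,\sigma)=\bigcup_{\sigma',\sigma''} g(W_{i-1},B,\sigma')\times g(D_i\cup T_i,T_i,\sigma''),$$

where the union is over candidate pairs that give the same labels to $T_i$ and combine into $\sigma$. Condition (P1) holds because the count in $\sigma$ is at most $k$.

*Leaving the region.* A labeling is proper for $(D\cup T,T)$ exactly when it is proper for $(W_r,B)$ and its signature $\sigma'$ there passes two tests. Every block disjoint from $T$ must be labeled $\mathsf o$, and every cut vertex of $B\setminus T$ must have both flags set. Define

$$g(D\cup T,T,\sigma)=\bigcup_{\sigma'} g(W_r,B,\sigma')\times\big[\text{the labels of }\sigma'\text{ on }B\setminus T\big],$$

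where the union is over candidates that pass the tests and restrict to $\sigma$. The bracket is an input gate.

In both steps, (a) follows from the stated equivalence, and (b) follows from the equivalence and Lemma 7. By (a), a labeling determines the index of any union term that contains it, so all unions are disjoint.

The output gate is the union of the gates of $(V(H),\{s,t\})$ whose signatures map $s$ to $\mathsf s$ and $t$ to $\mathsf t$. By (a) and (b), it represents exactly the required labelings.

Each piece contributes $2^{O(k)}$ gates and wires and takes time $2^{O(k)}(n+m)$. The input labelings have total length $2^{O(k)}\sum|B\setminus T|\le2^{O(k)}n$. The construction of the decomposition dominates the running time. ∎

For a budget on positive integer weights, replace $|S_\lambda|$ by the weight of $S_\lambda$ in (P1) and in the signature. A set of weight at most $k$ has at most $k$ vertices, so the proof is unchanged.

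### 6.3 PROOF OF THEOREM 1

Apply Theorem 6 to the graph of Theorem 5. The remaining steps are standard circuit algorithms [Darwiche and Marquis, 2002; Lawler, 1972; Amarilli et al., 2024], which we include for completeness.

To require or exclude covariates, replace each input gate that violates a requirement by an empty union. Then remove all gates that represent the empty set.

A *parse tree* starts at the output and selects one child of each union gate and both children of each product gate that it reaches. Parse trees correspond bijectively to the represented separators. Each has $O(n)$ gates, since it visits every piece once.

*Counting and sampling.* Count bottom-up, adding at unions and multiplying at products. To find the $i$-th set, descend from the output. Use binary search in prefix sums at unions, and quotient and remainder at products. This takes $O(nk)\le O(n^2)$ operations.

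*Ranking.* Give $S$ the score

$$(n+1)\,\mathrm{cost}(S)+|C_s(H-S)|.$$

This score is a sum of contributions of individual labels. It orders the sets by cost, and among sets of equal cost it puts a closer set first. Compute the minimum score of every gate, and sort the children of each union by this minimum.

Describe a parse tree by the ranks of its choices at union gates, read in preorder. The cheapest completion of any prefix uses rank 1 in all remaining positions. If a tree uses some rank above 1, define its *predecessor* by lowering the last such rank by one and completing with 1s. The predecessor has no larger score and is lexicographically smaller. So repeatedly taking predecessors leads to the tree that uses only rank 1.

The successors of a tree are obtained by raising one rank by one and completing with 1s. The raised position must be at or after the last rank above 1; if there is no such rank, any position is allowed. There are $O(n)$ successors, each computable with its score in $O(n)$ operations.

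Start a heap with the tree that uses only rank 1. Repeatedly output a tree of minimum score and insert its successors. Every tree is output once, in order of score. The heap holds at most $2^n$ trees, so each heap update takes $O(n)$ operations. The delay is $O(n^2)$. ∎

## 7 CONCLUSION

The minimal adjustment sets within a budget have an exact representation whose size is single-exponential in the budget and linear in the number of variables. It supports counting, sampling, inclusion constraints and ranked enumeration, and it need not be rebuilt when the ranking costs change.

The preprocessing is exponential in $k$, so we do not obtain polynomial delay from the first output when $k$ is unrestricted. The constant in our exponent is also large. For a few outputs, the algorithm of Kenig [2025a] has the better bound. Reducing this constant is the main step toward practical use.

# APPENDIX

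## A COUNTING ALL SMALL SEPARATORS

We prove Theorem 2. By Theorem 5, it suffices to count the $s,t$-separators of $H$ of each size $j\le k$. Lemma 6 does not apply to non-minimal separators. We therefore specify only the components that contain few interface vertices, and recover the remaining information by subtraction.

For a region $(D,T)$ of Section 5, let $\Pi$ be the list of patterns of $T$ in $F$ given by Theorem 4. For $\pi\in\Pi$ and $j\le k$, let

$$f(\pi,j)=\big|\{S\subseteq V(F): |S|=j,\ \mathrm{pat}_F(T,S)=\pi\}\big| .$$

At the root, the desired number is $f(\{\{s\},\{t\}\},j)$, taken to be zero if this pattern is not listed. We compute the table $f$ of a region from the tables of its children.

**Step 1: small blocks.** Call a block *small* if it has at most $k$ vertices. Let $J(\pi)$ be the set of deleted vertices of $T$, and let $\mathcal L(\pi)$ be the set of small blocks. Since $|T|\le2k+1$, at most one block is not small. So $J(\pi)$ and $\mathcal L(\pi)$ determine $\pi$. Define

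$$g(\pi,j)=\sum_{\substack{\pi'\in\Pi:\ J(\pi')=J(\pi)\\ \mathcal L(\pi')\supseteq\mathcal L(\pi)}}f(\pi',j).$$

We can recover $f$ from $g$ in order of decreasing $|\mathcal L(\pi)|$.

Fix $\pi$, and write $J=J(\pi)$ and $\mathcal L=\mathcal L(\pi)$. Then $g(\pi,j)$ counts the sets $S$ of size $j$ with $S\cap T=J$ whose pattern has every member of $\mathcal L$ as a block.

**Step 2: traces on the bag.** For such a set $S$, let $A$ be the union of the components of $F-S$ that contain the members of $\mathcal L$. Define the *trace* of $S$ to be the pair

$$P=A\cap B,\qquad Z=N_F(A)\cap(B\setminus T).$$

The members of $\mathcal L$ can be placed in at most three groups, each covering at most $k$ vertices. To see this, merge groups for as long as the bound permits. If four groups remained, two disjoint pairs of them would cover at least $2k+2$ vertices of $T$.

By Proposition 1, $A\subseteq U_1\cup U_2\cup U_3$ for some $U_1,U_2,U_3\in\mathcal U$. Hence $(P\setminus T)\cup Z$ lies in $(B\setminus T)\cap\bigcup_i N_F[U_i]$, which has at most $3k+3$ vertices by Lemma 5. We can therefore list $2^{O(k)}$ distinct pairs $(P,Z)$ that include all traces. We keep only pairs with $P\cap T=\bigcup\mathcal L$, $Z\subseteq B\setminus(T\cup P)$ and $|J|+|Z|\le k$.

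For $S_0\subseteq D\setminus B$, let $A(P,S_0)$ be the set reachable from $P$ in $F-(B\setminus P)-S_0$. Call $S_0$ *good for $P$* if:

- intersection with $T$ is a bijection from the components of $F[A(P,S_0)]$ to $\mathcal L$; and
- $N_F(A(P,S_0))\cap T\subseteq J$.

Let $Z(P,S_0)=N_F(A(P,S_0))\cap(B\setminus T)$.

Consider a set $S$ of size $j$ with $S\cap T=J$, and let $S_0=S\setminus B$. We claim that $S$ is counted by $g(\pi,j)$ and has trace $(P,Z)$ exactly when

$$S_0\text{ is good for }P,\qquad Z(P,S_0)=Z,\qquad Z\subseteq S,\qquad S\cap P=\emptyset. \tag{2}$$

If $S$ has this trace, then $A$ avoids $S_0\cup(B\setminus P)$, all its neighbors lie in that set, and each of its components meets $P$. Thus $A=A(P,S_0)$, and (2) follows. Conversely, (2) implies that $A(P,S_0)$ avoids $S$ and has all its neighbors in $S$. Its components are then components of $F-S$, which proves the claim.

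The vertices of $B\setminus(T\cup P\cup Z)$ are unconstrained in (2). Let $h^{=}(P,Z,d)$ be the number of sets $S_0$ of size $d$ that are good for $P$ and satisfy $Z(P,S_0)=Z$. Then

$$g(\pi,j)=\sum_{(P,Z)}\ \sum_{d=0}^{j-|J|-|Z|}h^{=}(P,Z,d)\binom{|B\setminus(T\cup P\cup Z)|}{j-d-|J|-|Z|}.$$

Define $h(P,Z,d)$ in the same way, but with the condition $Z(P,S_0)\subseteq Z$. Inclusion–exclusion gives

$$h^{=}(P,Z,d)=\sum_{Z'\subseteq Z}(-1)^{|Z\setminus Z'|}\,h(P,Z',d).$$

**Step 3: combining the children.** It remains to compute $h(P,Z,d)$ when $d+|J|+|Z|\le k$. Let $S^*=S_0\cup J\cup Z$. By the argument for (2), a set $S_0$ of size $d$ is counted exactly when $P$ is a union of blocks of $\mathrm{pat}_F(B,S^*)$ and intersection with $T$ maps those blocks bijectively to $\mathcal L$.

This pattern is obtained by merging overlapping blocks of $\mathrm{pat}_{H[B]}(B,J\cup Z)$ and of the child patterns $\mathrm{pat}_{H[D_i\cup T_i]}(T_i,S^*)$. The set $P$ is a union of its blocks exactly when no block of these partitions meets both $P$ and $B\setminus P$.

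If the pattern in $H[B]$ has such a block, the count is zero. Otherwise process the children in order. For each partition of $P$ and each size up to $k-|J|-|Z|$, maintain the number of choices of $S_0\cap(D_1\cup\dots\cup D_i)$ that produce them. For child $i$, use the entries of its table $f$ whose deleted set is $(J\cup Z)\cap T_i$ and which have no block meeting both $P$ and $B\setminus P$. Subtract $|(J\cup Z)\cap T_i|$ from the size recorded in each entry.

A partition with a nonzero count at stage $i$ is a pattern of $P$ in $H[W_i]$ under at most $k$ deletions. Since $|P|\le5k+4$, Theorem 4 bounds the number of these partitions by $2^{O(k)}$. All three steps therefore take time $2^{O(k)}n^{O(1)}$. This proves Theorem 2. ∎

## B LOWER BOUNDS

### B.1 PROOF OF THEOREM 3(a)

Let $\varphi$ be a 3-CNF formula whose numbers of variables and clauses sum to $N$. Under ETH, its satisfiability cannot be decided in time $2^{o(N)}$ [Impagliazzo et al., 2001].

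Create a vertex for each literal, each clause and each variable. Join each clause to its literals and each variable to its two literals. Subdivide every edge once, and call the result $\Gamma$. For $r\ge1$, form $H_r$ by adding $s$, $t$ and the following paths, called *legs*:

- from each literal, a leg to $s$ and a leg to $t$, each with one inner vertex;
- from each clause, a *long* leg to $s$ with $r$ inner vertices;
- from each variable, a *long* leg to $t$ with $r$ inner vertices.

A minimal separator contains at most one inner vertex of each leg. If it contains one, then the two ends of the leg lie in the two different terminal components, and any other inner vertex of the leg can be used instead. So $H_r$ has

$$\sum_{j=0}^{N}a_jr^j$$

minimal separators, where $a_j$ counts the minimal separators of $H_1$ that contain inner vertices of exactly $j$ long legs. All these separators have at most $|V(H_1)|=O(N)$ vertices.

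We claim that $a_N>0$ exactly when $\varphi$ is satisfiable. Suppose a minimal separator contains an inner vertex of every long leg. Then every clause lies in $C_t$, so one of its literals does too. Every variable lies in $C_s$, so at most one of its literals lies in $C_t$. The literals in $C_t$ therefore extend to a satisfying assignment.

Conversely, take a satisfying assignment. Put the true literals and the clauses with $t$, and put the false literals and the variables with $s$. Delete one inner vertex from every leg or subdivided edge whose ends are on different sides. Both sides remain connected. The deleted set is thus a minimal separator containing an inner vertex of every long leg.

We now realize $H_r$ as a DAG with outcome $s$, treatment $t$ and no hidden variables. Direct each leg toward its terminal, and add $t\to s$. Replace each edge $uv$ of $\Gamma$ by a new vertex with parents $u,v$ and children $s,t$. Let $E^*$ be the set of new vertices.

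In the graph of Theorem 5, every vertex of $E^*$ is adjacent to both terminals, and so belongs to every separator. Deleting $E^*$ leaves $H_r$, together with edges that join two neighbors of the same terminal. These extra edges do not change the $s,t$-separators. The minimal adjustment sets are therefore the sets $E^*\cup S$, where $S$ is a minimal separator of $H_r$. All of them have size at most $k=|E^*|+|V(H_1)|=O(N)$.

Counting them for $r=1,\dots,N+1$ and interpolating gives $a_N$. A counting algorithm with running time $2^{o(k)}n^{O(1)}$ would therefore contradict ETH. ∎

### B.2 PROOF OF THEOREM 3(b)

Counting the independent sets of size $k$ in a bipartite graph is #W[1]-hard [Curticapean et al., 2019]. Given such a graph with sides $V_1,V_2$, build a DAG whose observable vertices are $V_1\cup V_2\cup\{x,y\}$, with the edge $x\to y$. Add a separate hidden common parent for each of the following pairs:

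- $x$ and $u$, for each $u\in V_1$;
- $v$ and $y$, for each $v\in V_2$;
- the two ends of each edge of the bipartite graph.

On a back-door path from $x$ to $y$, every observable inner vertex is a collider with no children. These vertices form a path from $V_1$ to $V_2$ in the bipartite graph. Hence a set $Z\subseteq V_1\cup V_2$ opens a back-door path exactly when it contains both ends of an edge.

The valid adjustment sets are thus exactly the independent sets. Subtracting the count for budget $k-1$ from the count for budget $k$ completes the reduction. ∎
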